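# Probability of Resolution of Uniform Linear Arrays: The Optimal Order and the Loss of MUSIC and g-MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform linear array with $M$ sensors takes $N$ snapshots of $K$ non-coherent Gaussian sources in white Gaussian noise, within an alias-free field of view. For fixed $M,N,K$ with $2\le K\le 2N(M-K)$, an explicit formula is derived for the smallest probability of non-resolution that any estimator can guarantee near a given scene. The formula holds uniformly over the directions of arrival, the source powers and the noise level. It is exact up to constant factors if $N\ge K-1$, and up to a logarithmic factor otherwise. Deterministic maximum likelihood and a real-valued Prony estimator both attain it. Above the resolution limit, the probabilities of non-resolution of MUSIC ($N\ge K$) and g-MUSIC ($N>K$) are also determined up to constants. They have the same order, and their exponent falls short of the optimum by between $(K-1)/2$ and $K-1$.

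**Index Terms:** MUSIC, g-MUSIC, DoA estimation, probability of resolution, minimax bounds, super-resolution, diversity.

## I. Introduction

A direction-of-arrival (DoA) estimator breaks down when it no longer places one estimate near each source. The probability of this event decides whether an array can be used in a given scene. It is not described by the Cramér-Rao bound, and it has mostly been studied one estimator at a time.

For MUSIC [1] and two sources, the classical analyses are [3]–[5]. Schenck, Mestre and Pesavento [6] proved a central limit theorem for the cost functions of MUSIC and g-MUSIC [2], with $M$ and $N$ growing proportionally, and used it to predict their probabilities of resolution. Maximum likelihood was treated in the same regime in [7]. These results compare methods with each other. They do not say how large the probability of resolution could be.

Limits for all estimators are known mainly in two forms. Super-resolution theory gives worst-case error rates for clustered sources [8], [9]. Cramér-Rao bounds give the local accuracy for a cluster [11], and subspace methods are compared with them in [10]. The closest work to this article is that of Wen, Lu, Jiang and Chui [12], who relate the Bayes mean-square error for closely spaced sources to the lower tail of the Fisher information under the prior.

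This article determines the order of the optimal probability of non-resolution itself, with no assumption on how the sources cluster. Let $d_{kl}$ be the distance between sources $k$ and $l$, let $P_k/\sigma^2$ be the signal-to-noise ratio (SNR) of source $k$, and put
$$\rho_k=\frac{P_k}{\sigma^2}\,\min_{l\ne k}d_{kl}^2\,\prod_{l\neq k}d_{kl}^2 .\tag{1}$$
For $N\ge K-1$ and $M\ge K+2$, the optimum in the local minimax sense has the order
$$\max_k\ (1+\rho_k)^{-N+(K-1)/2}\prod_{l\ne k}(1+\rho_kd_{kl}^2)^{-1/2}.\tag{2}$$

The contributions below hold for a uniform linear array and non-coherent Gaussian sources. Their constants depend on $M,N,K$, on the field of view and on a bound for the source correlation.

- A lower bound for all estimators is proved whenever $K\le2N(M-K)$. This includes single snapshots and $N<K$.
- Two estimators that know only $K$ are shown to attain it, with a logarithmic loss if $N<K-1$. One needs just a real eigenproblem of size $K+1$ and polynomial rooting.
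- If $\min_k\rho_k\ge1$, MUSIC ($N\ge K$) and g-MUSIC ($N>K$) are shown to fail with probability of order $(\min_k\rho_k)^{-(N-K+1)}$.
- The resolution limit of an arbitrary scene follows. So does the optimal tradeoff between reliability and source spacing, an analogue of the diversity-multiplexing tradeoff of Zheng and Tse [13].

Section II gives the model, Section III the volume estimates behind the proofs, and Section IV the estimators. The results are stated in Section V and the main theorem is proved in Section VI. Section VII concludes. The subspace methods are analyzed in the Appendix.

*Notation.* The positive constants $c,C$ may change from line to line. They depend only on $M,N,K$ and on $\theta_{\max},\chi$ below. We write $x\asymp y$ for $cy\le x\le Cy$, and $x^+=\max(x,0)$. The $i$-th largest singular value is $s_i(\cdot)$, the pseudoinverse is $(\cdot)^\dagger$, and $e_i$ is a coordinate vector. The volume $\operatorname{vol}$ of a family of vectors is the norm of their exterior product. Matrices are treated as vectors through the Frobenius inner product.

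## II. Signal Model

The observation is the $M\times N$ matrix
$$Y=A(\theta)S+\sigma W,\qquad A(\theta)=[a(\theta_1),\dots,a(\theta_K)],$$
where $a(\vartheta)=M^{-1/2}[1,e^{\mathrm j\vartheta},\dots,e^{\mathrm j(M-1)\vartheta}]^{\mathrm T}$ and $\sigma>0$.

**Assumption 1.** $K$ is known and $2\le K\le 2N(M-K)$.

This says that the $K+2NK$ real unknowns do not outnumber the $2NM$ real observations. It is the parameter count that appears in the uniqueness theory of Wax and Ziskind [14].

**Assumption 2.** $-\theta_{\max}\le\theta_1<\dots<\theta_K\le\theta_{\max}$ for some $\theta_{\max}<\pi$.

**Assumption 3.** The columns of $S$ are independent zero-mean circular Gaussian vectors with covariance $R_{\rm s}$. Its diagonal entries $P_k$ are positive, and the corresponding correlation matrix has smallest eigenvalue at least $\chi>0$. The matrix $W$ is independent of $S$ and has independent $\mathcal{CN}(0,1)$ entries.

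Put $d_{kl}=|\theta_k-\theta_l|$, $\delta_k=\min_{l\neq k}d_{kl}$ and $D_k=\prod_{l\ne k}d_{kl}$, so that $\rho_k=P_k\delta_k^2D_k^2/\sigma^2$. An estimator *resolves* the scene if its sorted estimates satisfy
$$|\hat\theta_k-\theta_k|<\delta_k/2,\qquad k=1,\dots,K.$$
This is the half-separation criterion recalled in [6]. The probability that it fails is denoted by $P_{\rm err}(\hat\theta;\theta)$.

A constant estimator resolves one fixed scene perfectly, so optimality must refer to a set of scenes. Let $\mathcal N(\theta)$ consist of the increasing vectors $\theta'$ with $|\theta'_l-\theta_l|\le\delta_l$ and $|\theta'_l|\le(\theta_{\max}+\pi)/2$, whose consecutive gaps are within a factor 6 of those of $\theta$. Define
$$P^*(\theta)=\inf_{\hat\theta}\ \sup_{\theta'\in\mathcal N(\theta)}P_{\rm err}(\hat\theta;\theta').$$
The infimum runs over all estimators, including randomized ones. They may know $R_{\rm s}$, $\sigma$ and the center $\theta$.

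## III. Preliminaries on Vandermonde Volumes

Let $n=2N$, $L=M-K$ and $v_m(t)=[1,t,\dots,t^{m-1}]^{\mathrm T}$. With $t=\tan(\vartheta/2)$ we have
$$a(\vartheta)=(1-\mathrm jt)^{-(M-1)}Q\,v_M(t)$$
for a fixed invertible matrix $Q$. The data are therefore equivalent to the real $M\times n$ matrix
$$Z=[\operatorname{Re}Q^{-1}Y,\ \operatorname{Im}Q^{-1}Y]=Z_0+\sigma\Xi,\qquad Z_0=\sum_{l}\sqrt{P_l}\,v_M(t_l)g_l^{\mathrm T}.\tag{3}$$
Here $g=(g_1,\dots,g_K)\in\mathbb R^{nK}$ and $\Xi$ are independent zero-mean Gaussian, and their covariances have eigenvalues in $[c,C]$. Also $|t_k-t_l|\asymp d_{kl}$. Passing to $2N$ real snapshots is the idea of unitary ESPRIT [17].

For a real polynomial $q(t)=\sum_{i\le K}q_it^i$, let $\mathcal H_q(Z)$ be the $L\times n$ matrix whose $m$-th row is $\sum_iq_iZ_{m+i,\cdot}$. It is linear in $q$ and in $Z$, and
$$\mathcal H_q\big(v_M(t)x^{\mathrm T}\big)=q(t)\,v_L(t)x^{\mathrm T}.\tag{4}$$
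This is the polynomial parametrization of [18]. Suppose that $q$ is monic with $K$ distinct bounded real roots $t'_l$. Then the kernel of $\mathcal H_q$ is spanned by the matrices $v_M(t_l')e_i^{\mathrm T}$. Its nonzero singular values lie in $[c,C]$, because it contains a bounded unit triangular block of full size.

For bounded complex numbers $\zeta_1,\dots,\zeta_R$ with $R\le m$,
$$\operatorname{vol}\big(v_m(\zeta_1),\dots,v_m(\zeta_R)\big)\asymp\prod_{i<i'}|\zeta_i-\zeta_{i'}|.\tag{5}$$
Indeed, every maximal minor is a polynomial multiple of the Vandermonde determinant, and one minor equals it.

To record all scales of a scene, call a maximal run of at least two consecutive sources with gaps at most $x$ an *$x$-cluster*. For a set $\mathcal C$ of sources, put
$$\ell_{\mathcal C}=\int_0^1\mathbf 1\{\mathcal C\text{ is an }x\text{-cluster}\}\,\frac{dx}{x}.$$
Two sources share an $x$-cluster exactly when the largest gap between them is at most $x$. With the convention $d_{kk}=\delta_k$, this gives
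$$d_{kl}\asymp\exp\Big(-\sum_{\mathcal C\ni k,l}\ell_{\mathcal C}\Big),\qquad \delta_kD_k\asymp\exp\Big(-\sum_{\mathcal C\ni k}\ell_{\mathcal C}|\mathcal C|\Big).\tag{6}$$
These relations hold throughout $\mathcal N(\theta)$ with the same $\ell_{\mathcal C}$.

Let $\varphi(m)=\sum_{i=0}^{m-1}\lfloor i/n\rfloor$. This is the least number of pairs of equal color when $m$ objects receive $n$ colors, and a cyclic coloring attains it.

Say that a matrix is *attached* to source $l$ if it has the form $\big(\int v_m(\zeta)\,d\omega(\zeta)\big)x^{\mathrm T}$. Here $\|x\|\le C$, and $\omega$ is a complex measure of total variation at most $C$ on the disc $|\zeta-t_l|\le C\delta_l$. Finally, put
$$r=\min\{2N,\ 2N(M-K)-K+1\}\ge1.$$

**Lemma 1.** Let $t$ correspond to any scene in $\mathcal N(\theta)$.

(a) If $\nu_l$ matrices of size $m\times n$, $m\le M$, are attached to source $l$, their joint volume is at most
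$$C\exp\Big(-\sum_{\mathcal C}\ell_{\mathcal C}\,\varphi(\nu(\mathcal C))\Big),\qquad \nu(\mathcal C)=\sum_{l\in\mathcal C}\nu_l .$$

(b) For $0\le i\le r$, let $U_{k,i}$ be the volume of the matrices $v_L(t_l)g_l^{\mathrm T}$, $l\ne k$, together with $v_L(t_k)e_1^{\mathrm T},\dots,v_L(t_k)e_i^{\mathrm T}$. Put
$$u_{k,i}=\exp\Big(-\sum_{\mathcal C}\ell_{\mathcal C}\,\varphi\big(|\mathcal C|+(i-1)\mathbf 1_{k\in\mathcal C}\big)\Big).$$
Then $U_{k,i}\le Cu_{k,i}\prod_{l\ne k}\|g_l\|$. If $g$ is standard Gaussian and $0<y\le1$, then
$$\Pr(U_{k,i}\le y\,u_{k,i})\le Cy\log^{K-2}(e/y).$$

*Proof.* (a) By multilinearity, it suffices to treat matrices $v_m(\zeta)e_i^{\mathrm T}$. Call $i$ the color. Matrices of different colors are orthogonal. By (5), the volume is thus at most $C$ times the product of $d_{ll'}$ over the pairs of equal color. By (6), each such pair inside $\mathcal C$ contributes a factor $e^{-\ell_{\mathcal C}}$, and there are at least $\varphi(\nu(\mathcal C))$ of them.

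(b) The upper bound follows from (a). For the other bound, list the sources in order, with source $k$ appearing $i$ times. Color the list cyclically so that the copies of $k$ receive the colors $1,\dots,i$. No color is used more than $L$ times, since $K-1+i\le nL$. Every cluster is a consecutive part of the list, so it has the least possible number of pairs of equal color.

By (5) and (6), the corresponding coefficient of the exterior product has norm $\asymp u_{k,i}$. Projecting onto this coefficient gives $U_{k,i}\ge cu_{k,i}|f(g)|$, where $f$ is a real multilinear form in the $g_l$, $l\ne k$, with one coefficient equal to 1.

Write $f=\xi f_1+f_0$, where $\xi$ is a variable of that monomial. Shifting a Gaussian variable lowers the probability of a centered interval, so $\Pr(|f|\le y)\le\Pr(|\xi f_1|\le y)$. Iterating, $|f|$ stochastically dominates the modulus of a product of $K-1$ independent standard Gaussian variables. That product satisfies the stated bound. ∎

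## IV. DoA Estimation Methods

Let $\hat\lambda_1\le\dots\le\hat\lambda_M$ and $\hat e_1,\dots,\hat e_M$ be the eigenvalues and eigenvectors of $YY^{\mathrm H}/N$. *MUSIC* and *g-MUSIC* return the $K$ deepest local minima on the circle of
$$\hat\eta(\vartheta)=a(\vartheta)^{\mathrm H}\Phi\,a(\vartheta),\qquad\Phi=\sum_m\phi(m)\hat e_m\hat e_m^{\mathrm H}.$$
For MUSIC, $\phi(m)=\mathbf 1_{m\le L}$. For g-MUSIC [2], [6],
$$\phi(m)=\begin{cases}1+\sum_{i>L}\psi_{mi},&m\le L,\\ -\sum_{i\le L}\psi_{mi},&m>L,\end{cases}\qquad \psi_{mi}=\frac{\hat\lambda_i}{\hat\lambda_m-\hat\lambda_i}-\frac{\hat\mu_i}{\hat\lambda_m-\hat\mu_i}.$$
The numbers $0\le\hat\mu_1\le\hat\lambda_1\le\hat\mu_2\le\dots\le\hat\lambda_M$ solve $\sum_i\hat\lambda_i/(\hat\lambda_i-\hat\mu)=N$, with the usual convention that $\hat\mu_i=0$ if $\hat\lambda_i=0$.

*Deterministic maximum likelihood* (DML) minimizes $\|Y-A(\theta')S'\|_{\rm F}$ over $\theta'\in(-\pi,\pi)^K$ and $S'$. Any point whose residual is at most twice the residual $\sigma\|W\|_{\rm F}$ of the truth is covered below, so the infimum need not be attained.

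The *real Prony estimator* takes a real polynomial $\hat q$ with unit coefficient norm that minimizes $\|\mathcal H_q(Z)\|_{\rm F}$. It returns $2\arctan$ of the real parts of the roots, and arbitrary values if $\deg\hat q<K$. This is a real-valued form of the methods of Pisarenko [15] and of Rahman and Yu [16].

## V. Main Result: The Optimal Probability of Resolution

Let $d_k^{(1)}\le\dots\le d_k^{(K-1)}$ be the sorted distances from source $k$ to the others. Deal them out cyclically into $2N$ groups and multiply within each group:
$$\tau_{k,i}=\prod_{m:\ m+i\equiv1\ (\mathrm{mod}\ 2N)}d_k^{(m)},\qquad i=1,\dots,2N.$$
An empty product equals 1. Define
$$F=\max_k\ \prod_{i=1}^{r}\big(1+\rho_k\tau_{k,i}^2\big)^{-1/2}.\tag{7}$$
For $N\ge K-1$ and $M\ge K+2$, this is (2).

**Theorem 1.** Under Assumptions 1–3, for all DoAs, powers and noise levels,
$$cF\le P^*(\theta)\le\begin{cases}CF,&N\ge K-1,\\ CF\log^{N+2K}(e/F),&N<K-1.\end{cases}$$
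The upper bound also holds for $P_{\rm err}(\hat\theta;\theta)$ when $\hat\theta$ is DML or the real Prony estimator.

*Proof.* See Section VI. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $\rho_*=\min_k\rho_k\ge1$. For MUSIC with $N\ge K$, and for g-MUSIC with $N>K$,
$$P_{\rm err}(\hat\theta;\theta)\asymp\rho_*^{-(N-K+1)}.$$

*Proof.* See the Appendix. ∎

*Remark.* In the setting of Theorem 2, $c\rho_*^{-N}\le F\le\rho_*^{-N+(K-1)/2}$. Both subspace methods therefore fail at least $c\rho_*^{(K-1)/2}$ times as often as necessary, in every such scene. At fixed DoAs and power ratios, with $M\ge K+2$, the ratio has order $\rho_*^{K-1}$. The gain of g-MUSIC over MUSIC found in [6] can thus affect only the constant when $M$ and $N$ are fixed.

### A. Resolution Limit and Diversity-Resolution Tradeoff

The numbers $\tau_{k,i}$ are nonincreasing in $i$ up to constants, as (8) below shows. Hence $F\to0$ exactly when $\min_k\rho_k\tau_{k,1}^2\to\infty$.

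**Corollary 1.** Fix $M,N,K,\theta_{\max},\chi$. Along any sequence of scenes satisfying Assumptions 1–3, $P^*\to0$ if and only if
$$\min_k\ \frac{\sqrt{P_k}}{\sigma}\ d_k^{(1)}\prod_{m=1}^{K-1}d_k^{(m)}\prod_{1\le m\le (K-1)/(2N)}d_k^{(2Nm)}\ \longrightarrow\ \infty .$$

A shortage of snapshots thus makes every $2N$-th neighbor of a source count twice.

**Corollary 2.** In the same setting, let the powers be equal and let all gaps be of order $\Delta=\mathrm{SNR}^{-x}$, with $x\ge0$. Write $K-1=2NJ+m$ with $0\le m<2N$. Then $P^*=\mathrm{SNR}^{-d^*(x)+o(1)}$ as $\mathrm{SNR}\to\infty$, where for $M\ge K+J+2$
$$d^*(x)=\Big(N-\frac m2\Big)\big(1-2(K+J)x\big)^++\frac m2\big(1-2(K+J+1)x\big)^+ .$$
In the only other case, $M=K+J+1$, the second term is absent. For $x<1/(2K)$, the exponent of MUSIC ($N\ge K$) and of g-MUSIC ($N>K$) is $(N-K+1)(1-2Kx)$.

*Proof.* Here $\rho_k\asymp\mathrm{SNR}\,\Delta^{2K}$. Moreover $\tau_{k,i}\asymp\Delta^J$ for $i\le2N-m$, and $\tau_{k,i}\asymp\Delta^{J+1}$ otherwise. Finally, $r=2N-m$ if $M=K+J+1$, and $r=2N$ for larger $M$. ∎

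*Remark.* For $K=2$, $N=1$, $M\ge4$ and unit powers, (7) gives $\Delta^2F\asymp\min\{\Delta^2,\sigma,\sigma^2\Delta^{-3}\}$. These are the three regimes of the two-source mean-square error in [12].

## VI. Proof of Theorem 1

The clusters that contain $k$ are nested, so (6) gives $d_k^{(m)}\asymp\exp(-\sum_{\mathcal C\ni k,\,|\mathcal C|>m}\ell_{\mathcal C})$. Therefore, for $1\le i\le r$,
$$\tau_{k,i}\asymp\exp\Big(-\sum_{\mathcal C\ni k}\ell_{\mathcal C}\Big\lfloor\frac{|\mathcal C|+i-2}{n}\Big\rfloor\Big)=\frac{u_{k,i}}{u_{k,i-1}} .\tag{8}$$

### A. The Upper Bound

The quantity $F$ changes by a bounded factor on $\mathcal N(\theta)$, and these scenes satisfy Assumption 2 with a larger $\theta_{\max}$. It therefore suffices to bound $P_{\rm err}(\hat\theta;\theta)$.

Let $p(t)=\prod_l(t-t_l)$, so that $\mathcal H_p(Z_0)=0$. Comparing $\hat q$ with the normalized $p$ shows that the Prony polynomial satisfies
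$$\|\mathcal H_{\hat q}(Z_0)\|\le C\sigma\|\Xi\|.\tag{9}$$
For DML, let $\hat q$ be the unit-norm polynomial with roots $\tan(\hat\theta_l/2)$. It annihilates the fitted signal, so (9) holds again.

Write $\hat q/p=\kappa+\sum_lx_l\delta_l/(t-t_l)$, where $x_l\delta_l=\hat q(t_l)/p'(t_l)$. If all $|x_l|$ are below a small constant, then $|\kappa|\ge c$, because $\hat q$ has unit norm. Rouché's theorem on the circles $|t-t_l|=\epsilon\delta_l$, for a small constant $\epsilon$, then shows that the scene is resolved.

For $x\in\mathbb R^n$, let $T_kx$ be the component of $v_L(t_k)x^{\mathrm T}$ orthogonal to all $v_L(t_l)g_l^{\mathrm T}$, $l\neq k$. By (4) and (9), $\sqrt{P_k}\,|\hat q(t_k)|\,\|T_kg_k\|\le C\sigma\|\Xi\|$. Hence a failure implies, for some $k$, that
$$\|T_kg_k\|\le C\|\Xi\|\rho_k^{-1/2}.\tag{10}$$
The density of $g$ is at most a constant times that of a scaled standard Gaussian vector. We may thus take $g$ to be standard when bounding the probability of (10).

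*General $N$.* Choose $0\le i\le r$ to minimize $f=\rho_k^{-i/2}u_{k,0}/u_{k,i}$. Then $f\le1$, and $f\le CF$ by (8). If $i=0$, there is nothing to prove.

Otherwise, condition on everything except the first $i$ entries of $g_k$. Since $\operatorname{vol}(T_ke_1,\dots,T_ke_i)=U_{k,i}/U_{k,0}$, the event (10) confines these entries to an ellipsoid of volume at most
$$C\|\Xi\|^i\rho_k^{-i/2}\,U_{k,0}/U_{k,i}.$$
Outside an event of probability $f$, the norms of $\Xi$ and of the $g_l$, $l\ne k$, are at most $C\log^{1/2}(e/f)$. The volume is then at most $f'u_{k,i}/U_{k,i}$, with $f'=Cf\log^{N+K}(e/f)$. Integrating the tail bound of Lemma 1(b) gives
$$\mathbb E\min(1,f'u_{k,i}/U_{k,i})\le Cf'\log^{K-1}(e/f).$$
Summing over $k$ proves the bound with the logarithm.

*The case $N\ge K-1$.* Let $G$ be the $n\times(K-1)$ matrix with columns $g_l$, $l\ne k$. Write $g_k=Gy+g_\perp$, with $g_\perp$ orthogonal to these columns.

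Suppose that $\|T_kg_k\|\le x$. The first row of the residual gives a vector $y'$ with $\|g_k-Gy'\|\le x$, so $\|g_\perp\|\le x$. If $L\ge2$, the second row minus $t_k$ times the first gives $\|G\operatorname{diag}(t_l-t_k)y'\|\le Cx$. Hence $|y_l|\le Cx/(d_{kl}\,s_{K-1}(G))$.

Given $G$, the vector $g_\perp$ is standard Gaussian in dimension $n-K+1$. The vector $y$ is independent of it and Gaussian, with covariance at least $\|G\|^{-2}I$. So for every set $\mathcal J$ of indices $l\ne k$, taken empty if $L=1$,
$$\Pr(\|T_kg_k\|\le x)\le Cx^{n-K+1}\prod_{l\in\mathcal J}\frac{x}{d_{kl}}\ \cdot\ \mathbb E\Big(\frac{\|G\|}{s_{K-1}(G)}\Big)^{K-1}.$$
The distances of the columns of $G$ from the span of the other columns give $\Pr(s_{K-1}(G)\le z)\le Cz^{n-K+2}$. Since $n-K+2>K-1$, the expectation is finite by Hölder's inequality.

Insert $x=C\|\Xi\|\rho_k^{-1/2}$, average over $\Xi$, and for $L\ge2$ choose $\mathcal J=\{l:\rho_kd_{kl}^2>1\}$. If $\rho_k\ge1$, the result is at most $CF$. If $\rho_k<1$, then $F\ge c$ and the bound is trivial.

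### B. The Lower Bound

The plan is to find an event of probability at least $cF$ on which the data fit an elongated convex set of polynomials, with comparable likelihood throughout. Comparable likelihood requires the refitted waveforms to stay bounded at every scale of the scene. This forces a particular choice of the source to be moved.

**1) Choice of the source.** For $i\ge1$, put
$$\mu^k_{l,i}=\log\frac{\sqrt{P_l}}{\sigma}-\sum_{\mathcal C\ni l}\ell_{\mathcal C}\Big(|\mathcal C|+\Big\lfloor\frac{|\mathcal C|-1+(i-1)\mathbf 1_{k\in\mathcal C}}{n}\Big\rfloor\Big),\qquad\gamma_{k,i}=\mu^k_{k,i}.$$
The $\gamma_{k,i}$ are nonincreasing in $i$. By (6) and (8), $F\asymp\exp(-\min_k\sum_{i\le r}\gamma_{k,i}^+)$.

Since an estimator can add noise to its data, $P^*$ is nondecreasing in $\sigma$. If $\min_k\gamma_{k,1}<1$, decrease $\sigma$ until this minimum equals 1. At that point $F\ge c$ still holds. We may therefore assume that all $\gamma_{k,1}$ are positive.

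Fix $k$ that minimizes $\sum_{i\le r}\gamma_{k,i}^+$, and let $b$ be the largest $i\le r$ with $\gamma_{k,i}>0$. Write $\mu_{l,i}=\mu_{l,i}^k$.

**Lemma 2.** For every $l$, we have $\mu_{l,b}\ge0$ and $\mu_{l,b+1}\ge\gamma_{k,b+1}$.

*Proof.* This is clear for $l=k$. For $l\ne k$, the definition shows that $\mu_{l,i}\ge\gamma_{l,i}$. It also shows that $\mu_{l,i}-\gamma_{k,i}$ is nondecreasing in $i$, because the clusters containing both sources cancel.

Suppose that either claim fails. Then $\mu_{l,b}<\gamma_{k,b}$, and so $\gamma_{l,i}<\gamma_{k,i}$ for all $i\le b$. If $b<r$, either failure also gives $\gamma_{l,b+1}<0$. Thus $\sum_{i\le r}\gamma_{l,i}^+<\sum_{i\le r}\gamma_{k,i}^+$, which contradicts the choice of $k$. ∎

**2) The prior.** By symmetry, assume that $k+1$ is a nearest neighbor of $k$. Take the intervals
$$I_k=(\theta_k,\ \theta_k+0.8\delta_k),\qquad I_l=(\theta_l-\beta\delta_l,\ \theta_l+\beta\delta_l)\quad(l\ne k).$$
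The constant $\beta\le0.01$ is chosen so that their product lies in $\mathcal N(\theta)$. We identify intervals with their images under $\tan(\cdot/2)$. Any two points of $I_l$ and $I_{l'}$, $l\ne l'$, are at distance $\asymp d_{ll'}$.

Let $\mathcal P$ be the set of monic real polynomials of degree $K$ with one root in each $I_l$. It is defined by signs at the endpoints, so it is convex. Draw the true polynomial $p$ uniformly from $\mathcal P$, and from now on denote its roots by $t_l$.

Let $I^-$ and $I^+$ be the first and last parts of $I_k$ of angular length $0.05\delta_k$. If source $k$ lies in $I^-$, resolution requires $\hat\theta_k<\theta_k+0.53\delta_k$. If it lies in $I^+$, resolution requires $\hat\theta_k>\theta_k+0.62\delta_k$. Each value of the estimate thus fails on all scenes of at least one of these two kinds.

**3) A well-conditioned family.** Call $(g_l)_{l\ne k}$ *regular* at $t$ if $\|g_l\|\le C$ for $l\ne k$, $U_{k,0}\ge cu_{k,0}$ and $U_{k,b}\ge cu_{k,b}$. By Lemma 1(b), the constants can be chosen so that the regular set has Lebesgue measure at least $c$ for every $t$.

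Let $q\in\mathcal P$ have roots $t_l'$, and put
$$w_l=\delta_l\,\frac{v_M(t_l)-v_M(t_l')}{t_l-t_l'},\qquad X_i=\frac{\sqrt{P_k}}{\sigma}\,w_ke_i^{\mathrm T}.$$
The quotient is a derivative when $t_l=t_l'$. Let $\mathcal B_0$ consist of the matrices
$$\frac{\sqrt{P_l}}\sigma v_M(t_l')e_i^{\mathrm T}\quad(l\le K,\ i\le n),\qquad\frac{\sqrt{P_l}}\sigma w_lg_l^{\mathrm T}\quad(l\ne k),$$
and let $\mathcal B_b=\mathcal B_0\cup\{X_1,\dots,X_b\}$.

**Lemma 3.** If $(g_l)_{l\ne k}$ is regular at $t$, the following hold uniformly in $q\in\mathcal P$.

(a) $\operatorname{vol}(\mathcal B_0)/\operatorname{vol}(\mathcal B_b)\asymp F$.

(b) Every linear combination of $\mathcal B_b$ has norm at least $c$ times the norm of its coefficient vector.

(c) For $b<i\le n$, $X_i$ is a combination of $\mathcal B_b$ with bounded coefficients, plus a remainder of bounded norm.

*Proof.* Put
$$\Lambda(\nu)=\sum_l\nu_l\log\frac{\sqrt{P_l}}\sigma-\sum_{\mathcal C}\ell_{\mathcal C}\varphi(\nu(\mathcal C)).$$
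By Cauchy's formula on a circle of radius $C\delta_l$, the matrix $w_lx^{\mathrm T}$ is attached to source $l$ for bounded $x$. By Lemma 1(a), any subfamily of the above matrices with $\nu_l$ members belonging to source $l$ has volume at most $Ce^{\Lambda(\nu)}$.

For $i\in\{0,b\}$, the family $\mathcal B_i$ has multiplicities $\nu^i_l=n+1+(i-1)\mathbf 1_{l=k}$. We show that it attains this bound. Leave out the factors $\sqrt{P_l}/\sigma$. The matrices $v_M(t_l')e_{i'}^{\mathrm T}$ have volume $\asymp\prod_{l<l'}d_{ll'}^{\,n}$ and span $\ker\mathcal H_q$. For the others, (4) gives
$$\mathcal H_q(w_lx^{\mathrm T})=\delta_l\prod_{l'\ne l}(t_l-t'_{l'})\ v_L(t_l)x^{\mathrm T}.\tag{11}$$
The unweighted volume of $\mathcal B_i$ is therefore of order
$$\prod_{l<l'}d_{ll'}^{\,n}\ \prod_l(\delta_lD_l)^{\nu_l^i-n}\ u_{k,i}.$$
Let $m=\nu^i(\mathcal C)-n|\mathcal C|$. By (6), the exponent of $e^{-\ell_{\mathcal C}}$ in this product is
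$$n\binom{|\mathcal C|}2+|\mathcal C|m+\varphi(m)=\varphi(n|\mathcal C|+m).$$
Hence $\operatorname{vol}(\mathcal B_i)\asymp e^{\Lambda(\nu^i)}$. Part (a) follows, because $\Lambda(\nu^b)-\Lambda(\nu^0)=\sum_{i\le b}\gamma_{k,i}$.

Removing from $\mathcal B_b$ a member that belongs to source $l$ lowers $\Lambda$ by $\mu_{l,b}$. This member is thus at distance at least $ce^{\mu_{l,b}}\ge c$ from the span of the others, by Lemma 2. This proves (b).

The least-squares coefficient of $X_i$ on such a member is at most the factor by which the volume changes when $X_i$ replaces it. That factor is at most $Ce^{\gamma_{k,b+1}-\mu_{l,b+1}}\le C$. If $b<r$, the remainder has norm at most $Ce^{\gamma_{k,b+1}}\le C$. If $b=r<n$, then $\mathcal B_b$ has $nM$ members and the remainder is zero. This proves (c). ∎

**4) The rare event.**

**Lemma 4.** Fix a small $\epsilon>0$. Given any $p\in\mathcal P$, the following event has probability at least $c\epsilon^nF$: the vector $(g_l)_{l\ne k}$ is regular, $\|g_k\|\le C$, and there is a polynomial
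$$h(t)=\sum_lx_l\delta_l\frac{p(t)}{t-t_l},\qquad x_k=1,\quad|x_l|\le C\epsilon\ \ (l\ne k),$$
with $\|\mathcal H_h(Z_0)\|\le C\sigma$.

*Proof.* Fix a regular $(g_l)_{l\neq k}$ and apply Lemma 3 with $q=p$. Let $E$ be the bounded $b\times(n-b)$ matrix of the coefficients of $X_{b+1},\dots,X_n$ on $X_1,\dots,X_b$ in part (c).

Consider the vectors $g_k=(z-Ey,\,y)$ for which $\|y\|\le\epsilon$ and $\sum_{i\le b}z_iX_i$ lies within $\epsilon$ of the span of $\mathcal B_0$. By (a), they form a set of measure at least $c\epsilon^nF$. By (b) and (c), they satisfy $\|g_k\|\le C\epsilon$, and $\sum_ig_{k,i}X_i$ lies within $C\epsilon$ of a combination of $\mathcal B_0$ with coefficients $O(\epsilon)$.

Apply $\mathcal H_p$ to this relation and use (11). Since $h(t_l)=x_l\delta_lp'(t_l)$, the result is the bound on $\mathcal H_h(Z_0)$. The density of $g$ is bounded below on bounded sets, which gives the probability. ∎

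**5) The Bayes risk.** Let $\mathcal E$ be the event of Lemma 4, intersected with $\|\Xi\|\le1$ and with the event that each $t_l$ lies in the middle half of $I_l$. The Jacobian from roots to coefficients is a Vandermonde determinant, which varies by a bounded factor on $\mathcal P$. So the last event has probability at least $c$, and $\Pr(\mathcal E)\ge c\epsilon^nF$.

For a large constant $C_1$, define the convex set
$$\mathcal K(Z)=\{q\in\mathcal P:\ \|\mathcal H_q(Z)\|\le C_1\sigma\}.$$
On $\mathcal E$ it contains $p$. It has two further properties on $\mathcal E$.

*(i) Each of the sets $\{q\in\mathcal K(Z):\text{the }k\text{-th root lies in }I^\pm\}$ has volume at least $c|\mathcal K(Z)|$.*

Choose $s$, with $|s|\le C$, so that $t_k+s\delta_k$ is the midpoint of $I^\pm$. Let $p_s$ be $p$ with its $k$-th root moved there, and let $q^\pm=p-sh$. Then
$$\frac{q^\pm(t)}{p_s(t)}-1=-s\,\frac{t-t_k}{t-t_k-s\delta_k}\sum_{l\ne k}\frac{x_l\delta_l}{t-t_l}.$$
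On the circles of radius $\sqrt\epsilon\,\delta_l$ around the roots of $p_s$, the right side is $O(\sqrt\epsilon)$. Fix $\epsilon$ as a small constant. Rouché's theorem puts exactly one root of $q^\pm$, necessarily real, in each circle. Thus $q^\pm\in\mathcal K(Z)$, and its $k$-th root is in the middle half of $I^\pm$.

Within $\mathcal P$, having a root in $I^\pm$ is a condition on the sign at the inner endpoint $\xi$ of $I^\pm$. We have $|q^\pm(\xi)|\ge c\delta_kD_k$, while $|q(\xi)|\le C\delta_kD_k$ on $\mathcal P$. For a small constant $\lambda$, the whole set $(1-\lambda)q^\pm+\lambda\mathcal K(Z)\subset\mathcal K(Z)$ therefore satisfies the condition. Its volume is $\lambda^K|\mathcal K(Z)|$.

*(ii) The likelihood is at least a constant times its largest possible value throughout $\mathcal K(Z)$.*

Given $q$, the matrix $Z$ is Gaussian. Its covariance is comparable, in the semidefinite order, to $n$ diagonal copies of
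$$\Sigma_q=\sigma^2I+\sum_lP_l\,v_M(t_l')v_M(t_l')^{\mathrm T}.$$
By the Cauchy-Binet formula and (5), $\det\Sigma_q$ varies by a bounded factor on $\mathcal P$. So there is a number $f_0$ such that the density satisfies $f(Z|q)\le Cf_0$ always. Moreover, $f(Z|q)\ge cf_0$ whenever
$$Z=\sum_l\sqrt{P_l}\,v_M(t_l')g_l'^{\mathrm T}+\sigma\Xi'$$
with bounded $g'$ and $\Xi'$.

If $q\in\mathcal K(Z)$, then $Z$ lies within $C\sigma$ of $\ker\mathcal H_q$. This gives such a representation with bounded $\Xi'$. Subtracting it from (3) yields
$$\sum_l\frac{\sqrt{P_l}}\sigma\Big[v_M(t_l')(g_l-g_l')^{\mathrm T}+\frac{t_l-t_l'}{\delta_l}\,w_lg_l^{\mathrm T}\Big]=\Xi'-\Xi .$$
The left side is a combination of $\mathcal B_b$ plus a combination of $X_{b+1},\dots,X_n$ with bounded coefficients. Lemma 3(b) and (c) show that $g-g'$ is bounded. Hence $f(Z|q)\ge cf_0$, which is (ii).

Let $\mathcal Z$ be the set of data matrices with properties (i) and (ii). By step 2, the Bayes probability of non-resolution of any estimator is at least
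$$c\int_{\mathcal Z}f_0\,\frac{|\mathcal K(Z)|}{|\mathcal P|}\,dZ\ \ge\ c\Pr\big(Z\in\mathcal Z,\ p\in\mathcal K(Z)\big)\ \ge\ c\Pr(\mathcal E)\ \ge\ cF .$$
The prior is supported in $\mathcal N(\theta)$, so $P^*(\theta)\ge cF$. This completes the proof of Theorem 1.

## VII. Conclusion

For a uniform linear array and non-coherent Gaussian sources, formula (7) gives the order of the best achievable probability of non-resolution at fixed $M,N,K$, for every geometry and SNR. MUSIC and g-MUSIC miss this order above the resolution limit. They can fail as soon as the waveform of the critical source comes close to the complex span of the others, and an optimal estimator survives most such events.

Two questions remain open. One is whether the logarithm is needed when $N<K-1$. The other is how the constants grow with $M$ and $N$, which would connect these bounds with the large-array regime of [6].

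## Appendix: Proof of Theorem 2

Let $\bar A$ have the columns $a(\theta_l)/(\delta_lD_l)$. Let $\Pi$ and $\hat\Pi$ be the projectors onto the true and the sample noise subspace. If $N=K$, set $s_{K+1}(Y)=0$. Both bounds follow from one deterministic statement.

**Lemma 5.** For every small $\epsilon>0$ there is $\kappa_0>0$, depending only on $\epsilon,M,N,K,\theta_{\max}$, with the following property. Suppose that some $X\in\mathbb C^{N\times K}$ satisfies
$$\|YX-\bar A\|+s_{K+1}(Y)\|X\|\le\kappa\le\kappa_0.\tag{12}$$
Then MUSIC, and g-MUSIC if $N>K$, satisfy $|\hat\theta_l-\theta_l|\le\epsilon\delta_l$ for all $l$.

*Proof.* Put $B(\vartheta)=\prod_l(e^{\mathrm j\vartheta}-e^{\mathrm j\theta_l})$ and $\|x\|_*=\|\Pi x\|+\|\bar A^\dagger x\|$. Distances to spans of steering vectors are ratios of the volumes (5). Hence $\|\bar A^\dagger\|\le C$, and for $|\operatorname{Im}\vartheta|\le1$,
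$$\|\Pi a(\vartheta)\|\asymp|B(\vartheta)|,\qquad\|a(\vartheta)\|_*\le C|B(\vartheta)|\Big(1+\sum_l\frac{\delta_l}{|e^{\mathrm j\vartheta}-e^{\mathrm j\theta_l}|}\Big).\tag{13}$$

We first show that
$$|x^{\mathrm H}(\Phi-\Pi)y|\le C\kappa\|x\|_*\|y\|_* .\tag{14}$$
Since $\|\hat\Pi Y\|=s_{K+1}(Y)$, (12) gives $\|\hat\Pi\bar A\|\le\kappa$. The two projectors have equal rank, so $\|\hat\Pi-\Pi\|\le C\kappa$. Thus $\|(\hat\Pi-\Pi)x\|\le C\kappa\|x\|_*$, which proves (14) for MUSIC.

For g-MUSIC, (12) gives $s_K(Y)\|X\|\ge c$, so $\hat\lambda_L/\hat\lambda_{L+1}\le C\kappa^2$. The equation for $\hat\mu$ gives $\hat\mu_{L+1}\ge(1-K/N)\hat\lambda_{L+1}$. It follows that $|\phi(m)-1|\le C\kappa^2$ for $m\le L$, and $|\phi(m)|\le C\hat\lambda_L/\hat\lambda_m$ for $m>L$. The matrix
$$\Gamma=\sum_{m>L}(\hat\lambda_L/\hat\lambda_m)^{1/2}\hat e_m\hat e_m^{\mathrm H}$$
satisfies $\|\Gamma\|\le C\kappa$ and $\|\Gamma Y\|\le s_{K+1}(Y)$. So $\|\Gamma\bar A\|\le C\kappa$ and $\|\Gamma x\|\le C\kappa\|x\|_*$. This proves (14) for g-MUSIC.

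Now write $\hat\eta=\eta+E$, where $\eta=\|\Pi a\|^2$ on the real axis and $E(\vartheta)=a(\bar\vartheta)^{\mathrm H}(\Phi-\Pi)a(\vartheta)$ is entire. By (13), $\eta/|B|^2$ is a trigonometric polynomial of bounded degree with values in $[c,C]$. Its derivatives are therefore bounded.

Consider first the intervals $|\vartheta-\theta_l|\le\epsilon\delta_l$. On them $\eta''\ge cD_l^2$, and $\eta\ge c\epsilon^2\delta_l^2D_l^2$ at the endpoints. By (13), (14) and Cauchy's estimates, $|E|\le C\kappa\delta_l^2D_l^2$ and $|E''|\le C\kappa D_l^2$. For $\kappa$ much smaller than $\epsilon^2$, each interval thus contains exactly one local minimum of $\hat\eta$, of value at most $C\kappa$.

Next take a real $\vartheta$ outside these intervals, at circular distance $x$ from the nearest source. Cauchy's estimates on a disc of radius $cx$ give
$$|E^{(i)}|\le C\kappa\epsilon^{-2}x^{-i}\eta,\qquad|\eta^{(i)}|\le Cx^{-i}\eta,\qquad i=0,1,2.$$
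Since $(\log\eta)''\le-2x^{-2}+C$, we obtain $\hat\eta\ge\eta/2$ and $(\log\hat\eta)''\le-x^{-2}+C$. A local minimum at $\vartheta$ therefore requires $x\ge c$, and then its value is at least $c$. For small $\kappa$, it is not among the $K$ deepest. ∎

Write $S=\operatorname{diag}(\sqrt{P_l})\,G$ and $h_l=\sqrt{P_l}\,\delta_lD_l=\sigma\sqrt{\rho_l}$.

*Upper bound.* Take $X=G^\dagger\operatorname{diag}(1/h_l)$. Then $YX-\bar A=\sigma WX$ and $s_{K+1}(Y)\le\sigma\|W\|$. The $l$-th column of $X$ has norm $1/(h_l\xi_l)$, where $\xi_l$ is the distance from row $l$ of $G$ to the span of the other rows. By Lemma 5, a failure implies $\xi_l\le C\|W\|\rho_l^{-1/2}$ for some $l$. The orthogonal complement of the other rows has complex dimension $N-K+1$, so this event has probability at most $C\rho_*^{-(N-K+1)}$.

*Lower bound.* Let $\rho_k=\rho_*$. Form $\theta'$ by moving source $k$ by $3\delta_k/4$ toward a nearest neighbor. Estimates that satisfy the conclusion of Lemma 5 for $\theta'$ do not resolve $\theta$. It therefore suffices to show that (12) holds for $\theta'$ with probability at least $c\rho_*^{-(N-K+1)}$ when the true scene is $\theta$.

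Let $\bar A'$ have the columns $a(\theta_l')/(\delta_lD_l)$. These normalizations are comparable to those of $\theta'$. Lagrange interpolation at the points $e^{\mathrm j\theta_l'}$ gives
$$\sqrt{P_k}\,a(\theta_k)=h_k(\bar A'y+w),\qquad|y_k|\asymp1,\quad|y_l|\le C\delta_l/d_{kl}\le C,\quad\|w\|\le C.$$

Fix a small constant $\kappa$. Let $G_0$ be $G$ without its $k$-th row $G_k$, and require that

- the singular values of $G_0$ lie in $[1,2]$,
- $\|G_k\|\le\kappa$,
- $\kappa/4\le\xi_k\sqrt{\rho_k}\le\kappa/2$.

Since $\rho_k\ge1$, these conditions hold with probability at least $c_\kappa\rho_k^{-(N-K+1)}$. There is a unit vector $u$, with $u^{\mathrm H}$ in the row space of $G$, such that $G_0u=0$ and $G_ku=\xi_k$. Require further that
$$\sigma W=-h_k\xi_k\,wu^{\mathrm H}+\sigma W',\qquad\|W'\|\le\kappa^2 .$$
As $h_k\xi_k\asymp\kappa\sigma$, this has conditional probability at least $c_\kappa$. It implies $\|W\|\le C\kappa$ and $s_{K+1}(Y)\le\sigma\kappa^2$.

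Let $X_0$ have $u/(h_k\xi_k)$ as its $k$-th column. For $l\ne k$, let its $l$-th column be the column of $G_0^\dagger$ that corresponds to source $l$, divided by $h_l$. In the $k$-th column of $YX_0$, the noise cancels $w$. Using $\sigma\le h_k\le h_l$, we find
$$YX_0=\bar A'T+O(\kappa),\qquad s_{K+1}(Y)\|X_0\|\le C\kappa,$$
where $T$ differs by $O(\kappa)$ from the identity matrix with its $k$-th column replaced by $y$. Hence $\|T^{-1}\|\le C$. After a bounded rescaling of its columns, $X_0T^{-1}$ satisfies (12) for $\theta'$ with $C\kappa$ in place of $\kappa$. Choosing $\kappa$ small completes the proof. ∎
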